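# Two-Parameter Flows and Incompressibility: Sharp Lower Bounds under Planar Phase Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-parameter flow transports a base distribution to each time marginal and reads off a physics-time velocity. We ask how close to divergence-free this velocity can be made by the choice of transports. For marginals carried by a smooth, steady, incompressible flow in the plane, we prove explicit long-time lower bounds on its $H^1$ norm and on every $L^r$ norm of its divergence. They hold whenever the strain of the transports is sublinear in the time horizon and the kinetic energy per unit time is bounded. They are positive as soon as the initial density varies along a sheared closed orbit. For smooth perturbations of a Gaussian whose nonstationary part is compactly supported in the sheared region, plain flow matching attains the bounds for $H^1$ and all finite $r$. When the bounds are positive, an exactly divergence-free velocity requires strain linear in time. A version of the divergence bound holds for Landau-damped Vlasov–Poisson solutions.

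## 1 Introduction

### 1.1 Learning Incompressible Population Dynamics

**Motivation: Physical constraints.** Schwerdtner, Blickhan and Peherstorfer (2026), cited below as SBP, infer population dynamics from time marginals $\rho(t)$. They learn a sampling-time velocity $v$ that carries a base distribution to each $\rho(t)$. Fixing the base sample and varying $t$ then defines a physics-time velocity $u$.

SBP bound the $H^1$ norm of $u$ in terms of $v$, and observe that $\nabla\cdot v=0$ implies $\nabla\cdot u=0$. They propose to impose such constraints through the choice of interpolant, and leave open which properties of $u$ can be reached in this way. Incompressibility is a natural test, because the true dynamics in their Vlasov–Poisson experiments preserve area in a two-dimensional phase space.

**Example: Differential rotation.** Let $\gamma$ be the standard Gaussian density on $\mathbb R^2$. In polar coordinates $(R,\theta)$, set

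$$
\rho(x,t)=\gamma(x)\big[1+\kappa(R)\cos k(\theta-t\omega(R))\big],\qquad \omega(R)=\frac1{1+R^2},\tag{1}
$$

where $k\ge1$ is an integer, $\kappa\in C_c^\infty(0,\infty)$ and $|\kappa|<1$. These marginals are carried by the smooth divergence-free field $\omega(R)x^\perp$. The perturbation winds into ever thinner spiral filaments, a process known as phase mixing. We show that flow matching explains these data by a velocity whose divergence does not decay. We also show that, over long horizons, no transport with sublinear strain and bounded physics-time energy does better.

### 1.2 Our Approach: Counting Filament Crossings

In a planar two-parameter flow, two particles can wind around each other in physics time only as much as they do in sampling time. Transports with little strain therefore keep particles from circulating with the true flow, and the filaments sweep over them. Each passing filament changes the density at the particle, which requires nonzero divergence.

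A particle can avoid crossings by drifting to another orbit, but the marginals prescribe the mass on each orbit. Counting crossings under this constraint gives an exact constant.

### 1.3 Related Work

**Flow matching and shared noise.** Flow matching and stochastic interpolants are due to Lipman et al. (2023) and Albergo and Vanden-Eijnden (2023). With a Gaussian base they give the map of Kim and Milman (2012), whose stability in the target is studied by Chewi et al. (2026). Tsimpos et al. (2026) study obstructions to one-step generative flows. Wang et al. (2026) bound from below the extra kinetic energy needed to realize a two-parameter family of laws by the same particles. Our lower bounds concern derivatives of $u$ along a single curve of marginals.

**Incompressible transport.** Incompressible flows preserve the volumes and topology of level sets, which limits the densities they can reach (see, e.g., Emerick et al., 2026). Our marginals are free of these obstructions, since an incompressible flow generates them.

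**Winding.** The closest mathematical precedent is the infinite diameter of groups of area-preserving maps (Eliashberg and Ratiu, 1991). We borrow the use of averaged pair winding from Gambaudo and Lagrange (2000). Brandenbursky and Shelukhin (2017, 2025) use cross-ratios for such estimates and prove infinite diameter for spaces of loops. Drivas et al. (2024) study the persistence of twisting. Theorem 2.3 below adapts this circle of ideas to densities. Those works estimate lengths and winding, whereas Theorems 2.1 and 2.2 determine how much compression is needed when winding is unavailable. The oscillating test functions that we use are standard in homogenization (Allaire, 1992).

### 1.4 Summary of Contributions

For marginals carried by a smooth, steady, incompressible planar flow, we prove the following.

(a) Two-parameter flows with sublinear strain and bounded kinetic energy per unit time obey explicit long-time lower bounds on $\nabla\cdot u$ and $\nabla u$.

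(b) For the Gaussian perturbations of Theorem 2.2, which include (1), flow matching attains these bounds for all finite exponents, with the exact constants.

(c) When the bounds are positive, $\nabla\cdot u=0$ forces linear strain, without any assumption on the energy. This order is optimal for Lipschitz flows.

## 2 Limits of Two-Parameter Flows

### 2.1 Marginals and Flow Maps

Let $b$ be a smooth divergence-free field on $\mathbb R^2$ with a complete flow $\phi_t$. Let $\rho_0$ be a smooth positive probability density, and set

$$\rho(\cdot,t)=\rho_0\circ\phi_{-t}.$$

The *sheared region* $\mathcal S$ is the open set of points on nonconstant periodic orbits at which the gradient of the period is nonzero. On $\mathcal S$, let $\bar\rho$ be the time average of $\rho_0$ over the orbit. Define

$$
D_*=\frac{\bar\rho\; b\cdot\nabla\rho_0}{\rho_0^2}\quad\text{on }\mathcal S,\qquad D_*=0\quad\text{elsewhere}.\tag{2}
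$$

On $\mathcal S$, the function $D_*\circ\phi_{-t}$ is the divergence of $(1-\bar\rho/\rho)\,b$. This is the velocity that remains when the mean circulating flux $\bar\rho b$ is removed from the true flux $\rho b$.

A *two-parameter flow* on $[0,T]$ consists of a base distribution $\nu$ and a $C^2$ field $v(x,t,s)$ that generates diffeomorphisms $\Phi(\cdot,t,s)$ with

$$
\partial_s\Phi=v(\Phi,t,s),\qquad \Phi(a,t,0)=a,\qquad \Phi(\cdot,t,1)_\sharp\nu=\rho(t).
$$

Its particles are $X_t=\Phi(a,t,1)$ with $a\sim\nu$. Its physics-time velocity is defined by $\dot X_t=u(X_t,t)$. We measure fields in the time-averaged norms

$$
\|f\|_{r,T}=\Big(\frac1T\int_0^T\!\!\int|f(x,t)|^r\rho(x,t)\,dx\,dt\Big)^{1/r},
$$

with the essential supremum for $r=\infty$. For matrices, $|\cdot|$ may be the operator or the Frobenius norm.

### 2.2 Strain of the Sampling-Time Velocity

Let $Y_s=\Phi(a,t,s)$ and $Y_s'=\Phi(a',t,s)$ with independent $a,a'\sim\nu$. The *strain* at physics time $t$ is

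$$
\Lambda(t)=\int_0^1\mathbb E\,\frac{|v(Y_s,t,s)-v(Y'_s,t,s)|}{|Y_s-Y'_s|}\,ds .
$$

If $\rho_I$ denotes the density of $Y_s$, then

$$
\Lambda(t)\le\int_0^1\|\nabla v\|_\infty\,ds,\qquad
\Lambda(t)\le4\sqrt\pi\int_0^1\|\rho_I\|_\infty^{1/2}\,\mathbb E|v(Y_s,t,s)|\,ds.\tag{3}
$$

The first integral occurs in the exponent of the regularity bound of SBP (Proposition 2.3). The second inequality follows from $\int\rho_I(y)|x-y|^{-1}dy\le2(\pi\|\rho_I\|_\infty)^{1/2}$, where the extremal density is uniform on a disc centered at $x$.

Standard interpolants have bounded strain. Suppose that $\nu$ and $\rho_0$ have bounded densities, and that $\nu$ and the $\rho(t)$ have uniformly bounded first moments. Take $I_s=\alpha(s)a+\beta(s)x_t$, with independent endpoints and a fixed $C^1$ schedule for which $(\alpha,\beta)$ never vanishes. Then

$$
\|\rho_I\|_\infty\le\min\big(\|\nu\|_\infty/\alpha^2,\ \|\rho_0\|_\infty/\beta^2\big),\qquad \mathbb E|v|\le\mathbb E|\partial_sI_s|,
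$$

so $\sup_t\Lambda(t)<\infty$ by (3).

### 2.3 Lower Bounds on the Physics-Time Velocity

In the main result, the base and the transports may depend on $T$, on the whole curve of marginals, and on $b$. All proofs are in Appendix B.

**Theorem 2.1.** *Along a sequence $T\to\infty$, let two-parameter flows on $[0,T]$ be given with*

$$
\text{(H1)}\quad\sup_{t\le T}\Lambda(t)=o(T),\qquad\qquad\text{(H2)}\quad\sup_T\|u\|_{2,T}<\infty .
$$

*Then, for every $1\le r\le\infty$,*

$$
\liminf_{T\to\infty}\|\nabla\cdot u\|_{r,T}\ge\|D_*\|_{L^r(\rho_0)},\qquad
\liminf_{T\to\infty}\|\nabla u\|_{2,T}\ge\|D_*\|_{L^2(\rho_0)}.\tag{4}
$$

A bounded $H^1$ norm implies (H2). Hence (H1) alone gives

$$\liminf_{T\to\infty}\big(\|u\|_{2,T}^2+\|\nabla u\|_{2,T}^2\big)\ge\|D_*\|^2_{L^2(\rho_0)}.$$

This is a lower bound in the norm that SBP bound from above.

### 2.4 Flow Matching Attains the Bounds

Let $n$ be a unit normal to the orbits in $\mathcal S$.

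**Theorem 2.2.** *Assume that $\rho_0/\gamma$ is bounded above and away from zero, that all its derivatives are bounded, and that $b\cdot\nabla\rho_0$ has compact support in $\mathcal S$. Let $v$ be the flow matching velocity with base $\gamma$, independent endpoints, and schedule $\alpha=\cos(\pi s/2)$, $\beta=\sin(\pi s/2)$. Then*

$$
\sup_{t\ge0}\int_0^1\|\nabla v\|_\infty\,ds<\infty,\qquad \|u(\cdot,t)\|_\infty\le\frac C{1+t},
$$

*and*

$$
\big\|\nabla u(\cdot,t)-(D_*\circ\phi_{-t})\,n\otimes n\big\|_\infty\to0\qquad(t\to\infty).\tag{5}
$$

*In particular, (H1) and (H2) hold, and both bounds in (4) are attained as limits for $1\le r<\infty$.*

The speed and the curl of $u$ also tend to zero. On these data, and among flows satisfying (H1) and (H2), flow matching is therefore asymptotically optimal in energy, curl, divergence and $H^1$ norm at once.

### 2.5 The Cost of Enforcing Incompressibility

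**Theorem 2.3.** *Suppose $D_*\not\equiv0$. There are $c,C>0$, depending only on $b$ and $\rho_0$, such that every two-parameter flow with $\nabla\cdot u=0$ satisfies*

$$\Lambda(0)+\Lambda(t)\ge ct-C\qquad(0\le t\le T).$$

This covers every divergence-free $v$. It also covers transports that compress at intermediate sampling times.

For the converse, take $\nu=\rho_0$ and $v=t\,b$. Then $u=b$ and $\Lambda(t)\le t\|\nabla b\|_\infty$. So for Lipschitz $b$, incompressibility costs the same order of strain as replaying the physics inside the sampler. Applied to (1), this choice also shows that $o(T)$ cannot be replaced by $O(T)$ in (H1).

## 3 Examples

**Differential rotation.** The marginals (1) satisfy the assumptions of Theorem 2.2. Under (H1) and (H2), the least long-time value of both $\|\nabla\cdot u\|_{2,T}^2$ and $\|\nabla u\|_{2,T}^2$ is exactly

$$
\frac{k^2}{2}\int\frac{\omega^2\kappa^2}{(1-\kappa^2)^{3/2}}\,\gamma\,dx.\tag{6}
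$$

Fix a small $\kappa\not\equiv0$ and let $k$ grow. Then (6) is arbitrarily large, although the true velocity is unchanged and every marginal is within a factor $1\pm\|\kappa\|_\infty$ of the base.

**Vlasov–Poisson.** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $(\theta,p)\in\mathbb T\times\mathbb R$ denote position and velocity. On this cylinder the strain is replaced by the mean path length

$$L(t)=\int_0^1\mathbb E|v(Y_s,t,s)|\,ds .$$

For interpolation along shortest segments, $L$ is bounded under any coupling of the endpoints, provided first moments are bounded.

**Proposition 3.1.** *Let $\rho(\theta,p,t)=F_t(\theta-tp,p)$ be a $C^1$ curve of probability densities on $\mathbb T\times\mathbb R$. Assume that $F_t$ converges uniformly, with its first derivatives, to a probability density $F$, and that $\partial_tF_t\to0$ uniformly. Let $\bar F$ be the mean of $F$ in $\theta$. Put $D_*=p\bar F\,\partial_\theta F/F^2$ on the circles $\{p=\mathrm{const}\}$ on which $F>0$, and $D_*=0$ elsewhere. If $\sup_{t\le T}L(t)=o(T)$ and (H2) holds, then*

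$$\liminf_{T\to\infty}\|\nabla\cdot u\|_{r,T}\ge\|D_*\|_{L^r(F)}\qquad(1\le r\le\infty).$$

By nonlinear Landau damping, this applies to sufficiently small analytic perturbations of a Maxwellian. For these, the bound is positive whenever the initial density has a unique maximum point (Appendix A.2).

## 4 Conclusions and Limitations

*Conclusions.* Under planar phase mixing, a two-parameter flow with sublinear strain and bounded energy must compress by an amount that can be computed from the data. For the Gaussian perturbations of Theorem 2.2, flow matching compresses by exactly that amount, so no redesign of the interpolant within this class lowers it.

*Limitations.* The sharp bounds are asymptotic, and we give no rate. We do not know whether the divergence bound in (4) holds without (H2). Attainment is proved only under the assumptions of Theorem 2.2. Proposition 3.1 does not cover the two-stream and bump-on-tail instabilities simulated by SBP. The arguments are two-dimensional, and the situation in higher dimension may differ: there the volume-preserving maps of a cube have finite $L^2$ diameter (Shnirelman, 1985).

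## A Details about Examples

### A.1 Differential rotation

Here $\mathcal S=\mathbb R^2\setminus\{0\}$, $\bar\rho=\gamma$, and $D_*=-k\omega\kappa\sin k\theta/(1+\kappa\cos k\theta)^2$. Integration by parts gives

$$
\int_0^{2\pi}\frac{\sin^2\theta\,d\theta}{(1+\kappa\cos\theta)^3}
=\frac1{2\kappa}\frac{d}{d\kappa}\int_0^{2\pi}\frac{d\theta}{1+\kappa\cos\theta}
=\frac{\pi}{(1-\kappa^2)^{3/2}},
$$

and (6) follows.

### A.2 Landau damping

We use the following result of Mouhot and Villani (2011); see also Bedrossian et al. (2016, Theorem 1). Consider the repulsive Vlasov–Poisson system on $\mathbb T\times\mathbb R$. Let the initial probability density differ from a Maxwellian by a sufficiently small amount in a velocity-weighted analytic norm. Then the force field $E$ decays uniformly, faster than every power of $t$. Moreover, $F_t(\theta,p)=\rho(\theta+tp,p,t)$ converges uniformly, with all derivatives, to a profile $F$ that is uniformly close to the Maxwellian.

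The equation gives $\partial_tF_t=-E(\theta+tp,t)(\partial_p-t\partial_\theta)F_t\to0$. Conservation of energy bounds $\int p^2F_t$, so $F$ has mass one. Thus Proposition 3.1 applies.

Suppose that $\rho(0)$ attains its maximum $M$ at a single point. The maximum is conserved, so $F$ takes the value $M$ on some circle $\{p=p_*\}$. Closeness to the Maxwellian makes $F$ positive on that circle.

If $F$ were constant there, then for every $\eta>0$ the set $\{\rho(t)>M-\eta\}$ would eventually contain a noncontractible loop. But this set is the image of $\{\rho(0)>M-\eta\}$ under a diffeomorphism of the cylinder, and the latter set lies in a disc for small $\eta$. So $\partial_\theta F\not\equiv0$ near that circle, and $D_*\not\equiv0$.

## B Proofs

### B.1 Preliminaries

**Coordinates.** Since $b$ is Hamiltonian, every orbit in $\mathcal S$ lies in the interior of a compact invariant annulus $\mathcal A\subset\mathcal S$ of periodic orbits. We choose smooth coordinates $(\theta,p)\in\mathbb T\times J$ on $\mathcal A$, where $\theta$ increases counterclockwise, $p$ is the signed angular frequency, and $b=p\,\partial_\theta$. The area element is invariant, so it does not depend on $\theta$. Writing $F$ for $\rho_0$ in these coordinates and $\ell=\log F$, we have

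$$\rho(x,t)=F(\theta-tp,p),\qquad D_*\rho_0=p\,\bar\rho\,\ell_\theta .$$

**Winding.** For independent particles $X,X'$, let $W$ be the increment over $[t_1,t_2]$ of a continuous argument of $X_t-X'_t$. Then

$$\mathbb E|W|\le\Lambda(t_1)+\Lambda(t_2).\tag{7}$$

Indeed, $\Phi(a,t,s)-\Phi(a',t,s)$ is continuous and nonzero on $[t_1,t_2]\times[0,1]$, and constant on $s=0$. So $W$ is the difference of the increments along the two vertical sides. Along those sides, the angular speed is at most the quotient in the definition of $\Lambda$.

We also use the following comparison.

**(W)** Let $\Gamma$ be an orbit in $\mathcal A$, and let $\mathcal A'\subset\mathcal A$ be a compact invariant annulus strictly outside $\Gamma$. Suppose $x$ moves in $\mathcal A'$ and $x'$ moves in the closed disc bounded by $\Gamma$. Then the increments of $\arg(x-x')$ and $\theta(x)$ differ by at most a constant that does not depend on the paths.

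This holds because $(x-x')e^{-i\theta(x)}$ has winding number zero on every loop in the compact product of the two sets. It therefore has a bounded continuous argument.

**Oscillating functions.** Call a function of $(x,t)$ *oscillating* if it is a finite sum of terms $A(x,\theta(x)-tp(x))$. Here $A$ is smooth, is supported in $x$ in the interior of one annulus, and has mean zero in its last variable. Every oscillating function satisfies

$$A=t^{-1}(\nabla\cdot A_1+A_0)\tag{8}$$

with $A_0,A_1$ oscillating. To see this, let $\hat A$ be the mean-zero primitive in the last variable, take $A_1=-\hat A\,\nabla p/|\nabla p|^2$, and apply the chain rule.

### B.2 Proof of Theorem 2.1

Pass to a subsequence that realizes the lower limit in question. We may assume that the limit is finite. Put

$$Z_t=\phi_{-t}(X_t),\qquad D_t=(\nabla\cdot u)(X_t,t),\qquad m_t=1+|\dot X_t|+|D_t|.$$

Then $Z_t\sim\rho_0$ and $\mathbb E\int_0^Tm_t\,dt\le CT$. The continuity equation gives $D_t=-\frac d{dt}\log\rho_0(Z_t)$.

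Choose an annulus $\mathcal A=\mathbb T\times J$ and a closed arc $I$ with $\ell_\theta\ne0$ on $I\times J$. Call

$$\xi=\zeta(\theta)\psi(p)/\ell_\theta$$

*elementary* if $\zeta$ and $\psi$ are smooth, $\zeta$ is supported in $I$, and $\psi$ is supported in the interior of $J$. By a partition of unity and polynomial approximation, sums of elementary functions approximate every function in $C_c(\{D_*\ne0\})$ uniformly.

Fix an elementary $\xi$ and $\varepsilon\in(0,1)$. Choose an open interval $J_1\supset\operatorname{supp}\psi$ whose closure lies in the interior of $J$, and put $\mathcal A_1=\mathbb T\times J_1$. In Steps 1–3, $T$ is large and all times lie in $[\varepsilon T,T]$. Constants may depend on $\xi$ and $\varepsilon$, but not on $T$.

*Step 1: Changing orbits is expensive.* While $X_t\in\mathcal A$, let $(\theta_t,P_t)$ be its coordinates, with $\theta_t$ lifted continuously to $\mathbb R$. Put $\vartheta_t=\theta_t-tP_t$, so that $Z_t$ has coordinates $(\vartheta_t,P_t)$. Since $t\dot P=\dot\theta-P-\dot\vartheta$,

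$$D_t=-\Big(\ell_\theta-\frac{\ell_p}t\Big)\dot\vartheta_t-\frac{\ell_p}{t}\,(\dot\theta_t-P_t).$$

We have $|\dot\theta_t|\le C|\dot X_t|$, and $|\ell_\theta|$ is bounded below on $I\times J$. Hence

$$
|\dot\vartheta_t|\le Cm_t,\qquad|D_t+\ell_\theta\dot\vartheta_t|\le Cm_t/t\qquad\text{whenever }\vartheta_t\in I\pmod{2\pi}.\tag{9}
$$

Suppose that $X$ stays in $\mathcal A$ on $[t_1,t_2]$, and write $\Delta$ for increments over this interval. Every full turn of $\vartheta$ crosses $I$, so (9) gives $|\Delta\vartheta|\le C(1+\int_{t_1}^{t_2}m)$. Using $t_2\Delta P=\Delta\theta-\Delta\vartheta-(t_2-t_1)P_{t_1}$, we obtain

$$|\Delta P|\le\frac CT\Big(1+\int_{t_1}^{t_2}m_t\,dt\Big).\tag{10}$$

*Step 2: Particles do not circulate.* Let $\Omega_T$ be the supremum of $|\Delta\theta|/T$ over all time intervals on which $X$ stays in $\mathcal A_1$. We claim that $\mathbb E\Omega_T\to0$.

Split $[\varepsilon T,T]$ into $N$ deterministic blocks, on each of which $\mathbb E\int m\le CT/N$. Since $m\ge1$, each block has length at most $CT/N$. Let $\mu>0$ be the mass enclosed by the inner boundary of $\mathcal A$; it does not depend on $t$. Choose an orbit $\Gamma$ strictly between that boundary and $\overline{\mathcal A_1}$.

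On a given block, an independent particle $X'$ starts inside the inner boundary with probability $\mu$. By (10), it can then reach $\Gamma$ only if its own integral of $m$ over the block is at least $cT$. By Markov's inequality, this has probability at most $C/N$. So for large $N$, the particle $X'$ stays inside $\Gamma$ throughout the block with probability at least $\mu/2$. Independence, (W) and (7) now give

$$
\frac\mu2\,\mathbb E\big[|\Delta\theta|;\ X\in\mathcal A_1\text{ throughout the block}\big]\le C+2\sup_{t\le T}\Lambda(t)=o(T).
$$

Any time interval consists of whole blocks and at most two parts of blocks. Each part contributes at most $C(T/N)^{1/2}(\int_0^T|\dot X|^2)^{1/2}$ to $|\Delta\theta|$. By (H2), $\limsup_T\mathbb E\Omega_T\le CN^{-1/2}$. Letting $N\to\infty$ proves the claim.

*Step 3: Counting crossings.* We show that

$$
\frac1T\int_{\varepsilon T}^T\xi(Z_t)D_t\,dt-\mathcal Y_T\to0\quad\text{in probability},\tag{11}
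$$

where the random variables $\mathcal Y_T$ are uniformly bounded and

$$\mathbb E\mathcal Y_T=(1-\varepsilon)\int\xi D_*\rho_0\,dx.\tag{12}$$

Let $\bar\zeta$ be the mean of $\zeta$, and define

$$\Psi(p)=\int_0^p\psi,\qquad H(z,t)=\int_0^z\zeta(y)\,\psi(-y/t)\,dy .$$

The function $\zeta-\bar\zeta$ has a bounded primitive. For any $f\in C_c^1(\mathbb R)$, integration by parts therefore gives

$$\int_0^z\zeta(y)f(-y/t)\,dy=-\bar\zeta\,t\int_0^{-z/t}f+O(1),$$

uniformly in $z$ and $t$. Apply this to $f=\psi$ and to $f(p)=p\psi'(p)$. With $q=-z/t$, we get

$$
H=-\bar\zeta\,t\,\Psi(q)+O(1),\qquad\partial_tH=\bar\zeta\,\big(q\psi(q)-\Psi(q)\big)+O(1/t).\tag{13}
$$

A *visit* is a maximal time interval on which $X\in\mathcal A_1$ and during which $P$ meets $\operatorname{supp}\psi$. Unless a visit is the whole of $[\varepsilon T,T]$, it contains a passage between $\operatorname{supp}\psi$ and $\partial J_1$. By (10), there are at most $1+CT^{-1}\int_0^Tm$ visits.

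On a visit with endpoints $t_1,t_2$, choose the lift with $\theta_{t_1}\in[0,2\pi)$. Then $q_t=-\vartheta_t/t$ satisfies

$$|q_t-P_t|\le\delta_T:=(\Omega_T+2\pi/T)/\varepsilon .$$

By (9),

$$
\int_{t_1}^{t_2}\xi(Z_t)D_t\,dt=-\int_{t_1}^{t_2}\zeta(\vartheta_t)\psi(q_t)\dot\vartheta_t\,dt+O\Big(\delta_T\int_{t_1}^{t_2}m\Big).
$$

The first integrand on the right equals $\frac d{dt}H(\vartheta_t,t)-\partial_tH(\vartheta_t,t)$. Insert (13), and then replace $q_t$ by $P_t$, using that $\Psi$ and $p\psi-\Psi$ are Lipschitz. The result is

$$
\int_{t_1}^{t_2}\xi(Z_t)D_t\,dt=\bar\zeta\Big\{\big[t\Psi(P_t)\big]_{t_1}^{t_2}+\int_{t_1}^{t_2}(p\psi-\Psi)(P_t)\,dt\Big\}+O\Big(\delta_T\Big(T+\int_{t_1}^{t_2}m\Big)\Big).
$$

The expression in braces equals $\int_{t_1}^{t_2}\psi(P_t)\,d(tP_t)$, whose integrand vanishes outside visits. So does $\xi(Z_t)$.

Regard $\Psi$ and $p\psi$ as functions on the plane by extending them as constants on each side of $\mathcal A$. They are smooth, bounded and invariant under $\phi_t$. Summing over visits gives (11) with

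$$
\mathcal Y_T=\frac{\bar\zeta}T\Big\{\big[t\Psi(X_t)\big]_{\varepsilon T}^T+\int_{\varepsilon T}^T(p\psi-\Psi)(X_t)\,dt\Big\}.
$$

Indeed, the total error is at most $C\delta_T(1+T^{-1}\int_0^Tm)$, and this tends to zero in probability by Step 2.

Invariant functions of $X_t$ have constant expectation, so the terms with $\Psi$ cancel in $\mathbb E\mathcal Y_T$. What remains is

$$
\frac{\mathbb E\mathcal Y_T}{1-\varepsilon}=\bar\zeta\int p\psi\,\rho_0\,dx=\int\zeta\psi\,p\bar\rho\,dx=\int\xi D_*\rho_0\,dx ,
$$

which is (12).

*Step 4: The divergence bound.* By linearity, (11) and (12) hold for finite sums $\xi$ of elementary functions. Choose events $G_T$ with probability tending to one, on which the difference in (11) tends to zero uniformly. Let $r'$ be the conjugate exponent. Since $\mathcal Y_T$ is bounded and $Z_t\sim\rho_0$, Hölder's inequality gives

$$
(1-\varepsilon)\int\xi D_*\rho_0=\lim_T\mathbb E\Big[\frac{\mathbf 1_{G_T}}T\int_{\varepsilon T}^T\xi(Z_t)D_t\,dt\Big]\le\|\xi\|_{L^{r'}(\rho_0)}\liminf_T\|\nabla\cdot u\|_{r,T}.
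$$

Let $\varepsilon\to0$ and take the supremum over $\xi$. This proves the first bound in (4).

*Step 5: The gradient bound.* Now $\|\nabla u\|_{2,T}$ is bounded. By Cauchy–Schwarz, the complement of $G_T$ contributes $o(1)$ to the expectation in Step 4, and the interval $[0,\varepsilon T]$ contributes $O(\sqrt\varepsilon)$. Hence

$$
\frac1T\int_0^T\!\!\int\big((\xi\rho_0)\circ\phi_{-t}\big)\,\nabla\cdot u\,dx\,dt\to\int\xi D_*\rho_0\,dx.\tag{14}
$$

By density, (14) holds for every $\xi\in L^2(\rho_0)$ that vanishes where $D_*=0$. Take $\xi=\chi D_*$, where $\chi\in C_c^\infty(\mathcal S)$ is invariant and $0\le\chi\le1$.

With $e=b/|b|$, we have $\nabla\cdot u=n^\top(\nabla u)n+e^\top(\nabla u)e$. The matrix field

$$M_t=\big((\xi\rho_0)\circ\phi_{-t}\big)\,e\otimes e$$

is oscillating, because $\xi\rho_0=\chi p\bar\rho\,\ell_\theta$ has mean zero on each orbit. Since $e\cdot\nabla p=0$, taking its divergence produces no factor $t$, so $\nabla\cdot M_t$ is oscillating too. Also, $\rho(t)$ is bounded below on $\operatorname{supp}\chi$, uniformly in $t$. Integrating by parts and using (8), we find

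$$
\Big|\int M_t:\nabla u\,dx\Big|=\Big|\int u\cdot(\nabla\cdot M_t)\,dx\Big|\le\frac C{1+t}\,\|u(\cdot,t)\|_{H^1(\rho(t))}.
$$

The time average of the right side is $O(T^{-1/2})$. So (14) also holds with $n^\top(\nabla u)n$ in place of $\nabla\cdot u$. Therefore

$$
\|\chi D_*\|_{L^2(\rho_0)}^2\le\int\chi D_*^2\rho_0\le\|\chi D_*\|_{L^2(\rho_0)}\liminf_T\|\nabla u\|_{2,T}.
$$

Letting $\chi$ increase to $\mathbf 1_{\mathcal S}$ completes the proof. ∎

### B.3 Proof of Theorem 2.2

*Step 1: A formula for $u$.* Extend $\bar\rho$ by $\rho_0$ outside $\mathcal S$. By assumption,

$$g:=\rho(\cdot,t)/\gamma=\bar\rho/\gamma+K_t ,$$

where the first term has bounded derivatives and $K_t$ is oscillating. Moreover, $g$ is bounded above and away from zero, uniformly in $t$.

Let $g_\tau=g*\gamma_\tau$, where $\gamma_\tau$ is the density of $N(0,\tau I)$. The interpolant has density $\gamma(z)g_{\alpha^2}(\beta z)$. The score formula for the flow matching velocity (SBP, Proposition 2.4) becomes

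$$v(z,t,s)=\tfrac\pi2\,\alpha\,(\nabla\log g_{\alpha^2})(\beta z).$$

This field is smooth, with bounded derivatives on bounded $t$-intervals. It therefore defines a two-parameter flow, and we may assume $t\ge1$.

In the variable $\tau=\alpha^2$, which runs from data at $\tau=0$ to noise at $\tau=1$, the flow equation is

$$
\frac{dz_\tau}{d\tau}=w(z_\tau,\tau),\qquad w(z,\tau)=-\frac{(\nabla\log g_\tau)(\sqrt{1-\tau}\,z)}{2\sqrt{1-\tau}},\qquad z_0(x)=x .
$$

The point $z_1(X_t)$ is the base sample and does not depend on $t$. Differentiating in $t$ and using variation of constants gives

$$u(x,t)=-\int_0^1(\nabla z_\tau(x))^{-1}\,\partial_tw(z_\tau(x),\tau)\,d\tau.\tag{15}$$

*Step 2: Uniform bounds.* Apply (8) four times and move the derivatives onto $\gamma_\tau$. For an oscillating $A$ and $\tau\le1$, this gives $\|A*\gamma_\tau\|_\infty\le C\min(1,t^{-4}\tau^{-2})$. The derivative $\partial_tK_t$ is oscillating, and each spatial derivative of an oscillating function costs at most one factor $t$. Hence, for $j\ge0$,

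$$\|\nabla^j(K_t*\gamma_\tau)\|_\infty+\|\nabla^j(\partial_tK_t*\gamma_\tau)\|_\infty\le C_j\,t^j(1+t^2\tau)^{-2}.$$

Since $g_\tau$ is bounded below,

$$
\|\nabla^jw\|_\infty\le C_j\Big(1+\frac{t^{j+1}}{(1+t^2\tau)^2}\Big)\ \ (j\ge1),\qquad
\|\nabla^j\partial_tw\|_\infty\le\frac{C_j\,t^{j+1}}{\sqrt{1-\tau}\,(1+t^2\tau)^2}\ \ (j\ge0).\tag{16}
$$

In particular, $\int_0^1\|\nabla v\|_\infty ds=\int_0^1\|\nabla w\|_\infty d\tau\le C$.

Fix $x$, and rescale by $z=x+y/t$ and $\tau=\sigma/t^2$. The rescaled flow $y_\sigma$ has velocity $w/t$. By (16), the $y$-derivatives of this velocity of each order $j\ge1$ have bounded integrals over $\sigma\in[0,t^2]$. By Gronwall's inequality, $(\nabla y_\sigma)^{-1}$ and all derivatives of $y_\sigma$ of positive order are bounded, uniformly in $x$, $t$ and $\sigma$.

Put $U(y)=t\,u(x+y/t,t)$ and $f=\partial_tw/t$. Then (15) and (16) give

$$
U=-\int_0^{t^2}(\nabla y_\sigma)^{-1}f(y_\sigma,\sigma)\,d\sigma,\qquad
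\|\nabla_y^jf\|_\infty\le\frac{C_j}{(1+\sigma)^2\sqrt{1-\sigma/t^2}}.\tag{17}
$$

So $U$ is bounded in $C^2$, uniformly in $x$ and $t$. This proves $\|u\|_\infty\le C/t$. It also shows that the part of the integral in (17) over $\sigma>\sigma_0$ tends to zero uniformly as $\sigma_0\to\infty$.

*Step 3: The local limit.* To prove (5), take arbitrary points $x_t$ along a sequence $t\to\infty$. It suffices to show that the difference in (5), evaluated at $x_t$, tends to zero along a subsequence.

Suppose first that the $x_t$ stay at a positive distance from the compact invariant set that supports the $K_t$. Then $f\to0$ locally uniformly, and so $U\to0$ locally uniformly. The $C^2$ bound gives $\nabla u(x_t,t)=\nabla U(0)\to0$, as required.

Otherwise, pass to a subsequence with $x_t\to x_\infty\in\mathcal S$ and $\theta(x_t)-tp(x_t)\to\vartheta$ in $\mathbb T$. Evaluate $p$, $\bar\rho$ and $n=\nabla p/|\nabla p|$ at $x_\infty$, and put $\eta=n\cdot y$. Locally uniformly in $y$, and with all derivatives,

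$$\rho(x_t+y/t,t)\to G(\eta):=F(\vartheta-|\nabla p|\,\eta,\ p),$$

$$(\partial_t\rho)(x_t+y/t,t)\to-Q'(\eta),\qquad Q:=-\frac p{|\nabla p|}\,(G-\bar\rho).$$

The function $Q$ is periodic with mean zero.

Let $G_\sigma$ and $Q_\sigma$ be the convolutions of $G$ and $Q$ with the one-dimensional Gaussian of variance $\sigma$. On bounded sets of $(y,\sigma)$, the rescaled velocity converges with its derivatives to $-\frac12(\log G_\sigma)'n$, and $f$ converges to $\frac12(Q_\sigma'/G_\sigma)'n$.

The limiting flow moves only the coordinate $\eta$, say to $\eta_\sigma$. It carries $G$ to $G_\sigma$, so $\partial_\eta\eta_\sigma=G(\eta)/G_\sigma(\eta_\sigma)$. The heat equation gives

$$
\frac d{d\sigma}Q_\sigma(\eta_\sigma)=\frac12\Big(Q_\sigma''-\frac{G'_\sigma}{G_\sigma}Q'_\sigma\Big)(\eta_\sigma)=\frac12\,G_\sigma\Big(\frac{Q'_\sigma}{G_\sigma}\Big)'(\eta_\sigma).
$$

Since $Q_\sigma\to0$ uniformly as $\sigma\to\infty$, passing to the limit in (17) yields

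$$U(y)\to-\frac n{G(\eta)}\int_0^\infty\frac d{d\sigma}Q_\sigma(\eta_\sigma)\,d\sigma=\frac{Q(\eta)}{G(\eta)}\,n .$$

By the $C^2$ bound, the convergence holds in $C^1_{\rm loc}$. Therefore

$$\nabla u(x_t,t)=\nabla U(0)\to(Q/G)'(0)\;n\otimes n=\frac{p\bar\rho\,F_\theta}{F^2}(\vartheta,p)\;n\otimes n .$$

This is also the limit of $D_*(\phi_{-t}x_t)\,n\otimes n$, which proves (5). Finally, $\phi_{-t}$ carries $\rho(t)$ to $\rho_0$, so (5) gives the claimed limits of the time-averaged norms. ∎

### B.4 Proof of Theorem 2.3

Since $\nabla\cdot u=0$, the value $\rho_0(Z_t)$ is constant along each path $Z_t=\phi_{-t}(X_t)$.

Choose a level $h$ such that $\rho_0-h$ changes sign on some orbit in $\mathcal S$. Let $V_+$ and $V_-$ be connected components of $\{\rho_0>h\}$ and $\{\rho_0<h\}$ that meet this orbit. A path $Z$ that lies in one of them at some time lies in it at all times.

Identify $\mathbb R^2$ with $\mathbb C$. The cross-ratio

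$$\frac{(x_1-y_1)(x_2-y_2)}{(x_2-y_1)(x_1-y_2)},\qquad x_1,x_2\in V_+,\quad y_1,y_2\in V_-,$$

has a continuous argument $\Theta$ on $V_+^2\times V_-^2$. Indeed, a loop in $V_+$ has the same winding number around all points of the connected set $V_-$, and conversely. So the cross-ratio has winding number zero along a loop in any one of the four factors.

Choose small closed discs $B_1,B_3\subset V_+$ and $B_2,B_4\subset V_-$ in one annulus $\mathcal A$. Arrange that the orbits through $B_1,B_2,B_3,B_4$ form disjoint annuli, in this order from the inside out. For $(x_1,y_1,x_2,y_2)\in B_1\times B_2\times B_3\times B_4$, run the true flow for time $t$. By (W), each pair winds by $t$ times the frequency of its outer point, up to $O(1)$. So the argument of the cross-ratio changes by

$$t\,\big(p(y_1)-p(x_2)\big)+O(1),\tag{18}$$

which is at least $ct-C$ in absolute value.

Take four independent particles. Their positions $Z_t$ lie in $B_1\times B_2\times B_3\times B_4$ with a probability $\pi_0>0$ that does not depend on $t$. On this event, $\Theta$ is defined along the four paths $Z$ and is bounded at time $t$. The initial positions have the fixed law $\rho_0^{\otimes4}$. After discarding an event of probability at most $\pi_0/2$, we may therefore assume that $|\Theta|\le C$ at time $0$ as well.

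On the square $(t',t'')\mapsto\phi_{t''}(Z_{t'})$, the four points remain distinct. The paths $X$ form the diagonal of this square. They are thus homotopic to the paths $Z$ followed by the true flow for time $t$. The first part changes the argument of the cross-ratio by the increment of $\Theta$, and the second by (18).

Hence, with probability at least $\pi_0/2$, that argument changes along $X$ by at least $ct-C$ in absolute value. This change is a signed sum of four pair windings, so (7) gives

$$\tfrac12\pi_0\,(ct-C)\le4\big(\Lambda(0)+\Lambda(t)\big).\qquad∎$$

### B.5 Proof of Proposition 3.1

We repeat Steps 1–4 of Appendix B.2 with $Z_t=(\theta_t-tP_t,P_t)$, using elementary functions on strips $\mathbb T\times J$ on which $F>0$. There are three changes.

In Step 1, we have $D_t=-\frac d{dt}\log F_t(Z_t)$. The convergence of $F_t$ and $\partial_tF_t$ gives (9) with $Cm_t/t$ replaced by $o(1)\,m_t$. The estimate (10) is unchanged, and the additional error in (11) is $o(1)\,T^{-1}\int_0^Tm$.

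In Step 2, no second particle is needed. Lift $\Phi$ continuously in $(t,s)$ to the covering plane. Its position coordinate is constant on $s=0$, so

$$\mathbb E|\theta_{t_2}-\theta_{t_1}|\le L(t_1)+L(t_2)=o(T)$$

for the endpoints of each block. Parts of blocks are bounded as before.

In Steps 3 and 4, the law of $Z_t$ is $F_t$, which converges to $F$ in $L^1$ by Scheffé's lemma. So (12) holds in the limit $T\to\infty$ with $F$ in place of $\rho_0$, and Hölder's inequality holds in the limit with the norm $\|\xi\|_{L^{r'}(F)}$. Taking the supremum over $\xi$ gives the claim. ∎
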